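# The Cost of a Baseline Shift in Neyman–Pearson Classification with Unknown Covariate Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Zhao and Zheng transfer a Neyman–Pearson classifier to an unlabeled population of known prevalence. Their risk model is an unknown monotone function of a linear index, which is displaced by a baseline shift $\Delta$ in the target. We let the index be a sum of unknown increasing functions, one for each of $d\ge2$ covariates, with $s\ge1$ bounded derivatives ($s$ an integer). We assume fixed $d$, bounded covariates with overlap, and slopes bounded above and below, and we impose no further smoothness on the link or the densities. Up to logarithmic factors, the minimax error is

$$n^{-1/2}+\min\big\{|\Delta|\,n^{-(s-1)/(2s+1)},\ n^{-s/(2s+1)}\big\}.$$

One rule attains this rate without knowing $\Delta$. The lower bound holds even when both covariate distributions are known. For $s=1$, shifts between $n^{-1/2}$ and $n^{-1/3}$ can be detected, yet ignoring them is minimax optimal up to logarithms.

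**Contents**

1. Baseline Shift on an Unknown Scale
2. Earlier Rates and Techniques
3. List of Assumptions and Main Results
4. Preliminaries
5. Analysis of the Transported Rule
6. Analysis of the Lower Bound

## 1 Baseline Shift on an Unknown Scale

**Example 1.1.** Let the source risk be $\varphi(x_1+x_2)$ and the target risk be $\varphi(\Delta+x_1+x_2)$. A target subject at $(x_1,x_2)$ then has the risk of a source subject at $(x_1+\Delta,x_2)$.

Now let the index be $f_1(x_1)+f_2(x_2)$, as when we do not know whether a marker acts on its raw scale, its logarithm or something else. The matching source subject has first covariate $f_1^{-1}(f_1(x_1)+\Delta)$, so the match depends on the increments of an unknown function. If $f_1$ has $s$ derivatives, the usual error in estimating these increments is

$$\rho_n(\Delta)=\min\big\{|\Delta|\,n^{-(s-1)/(2s+1)},\ n^{-s/(2s+1)}\big\}. \tag{1.1}$$

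A false positive rate averages over all subjects, so one might expect the matching errors to cancel. We show that, in the worst case, no procedure gains more than a logarithmic factor from this averaging.

Our model is

$$\mathbb P(Y^{\rm sr}=1\mid X^{\rm sr}=x)=m(x)=\varphi(V(x)),\qquad \mathbb P(Y^{\rm tg}=1\mid X^{\rm tg}=x)=\eta(x)=\varphi(V(x)+\Delta), \tag{1.2}$$

where $V(x)=\sum_{j=1}^d f_j(x_j)$, and $\varphi$, the $f_j$ and $\Delta$ are unknown. We observe $n$ labeled source subjects and, independently, $n$ unlabeled target subjects. Write $Q$ for the law of $X^{\rm tg}$ and $Qg=\int g\,dQ$. The prevalence $\pi=Q\eta$ is known.

A possibly randomized rule $R$, with values in $[0,1]$, has

$$\mathrm{TPR}(R)=Q[R\eta]/\pi,\qquad \mathrm{FPR}(R)=Q[R(1-\eta)]/(1-\pi).$$

Fix $\alpha\in(0,1)$, and let $\mathrm{TPR}^*$ be the largest TPR subject to $\mathrm{FPR}\le\alpha$. The Neyman–Pearson (NP) error of $R$ is

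$$\mathcal E(R)=\max\{\mathrm{FPR}(R)-\alpha,\ \mathrm{TPR}^*-\mathrm{TPR}(R)\}\ge0 .$$

Under the assumptions of Section 3, its minimax rate has three regimes.

| Size of the shift | Minimax error, up to logarithms |
|---|---|
| $\lvert\Delta\rvert\le n^{-3/(4s+2)}$ | $n^{-1/2}$ |
| $n^{-3/(4s+2)}\le\lvert\Delta\rvert\le n^{-1/(2s+1)}$ | $\lvert\Delta\rvert\,n^{-(s-1)/(2s+1)}$ |
| $\lvert\Delta\rvert\ge n^{-1/(2s+1)}$ | $n^{-s/(2s+1)}$ |

## 2 Earlier Rates and Techniques

Qiu, Zhao and Zheng study (1.2) with linear $f_j$, using the plug-in analysis of Tong (2013). The bounds in their Section S7 contain $(\sqrt n h)^{-1}+h^2$ for a bandwidth $h$, which is at least of order $n^{-1/3}$. Our results show how far this order extends. It is attainable with arbitrary bi-Lipschitz scales, where it is also optimal for a fixed nonzero shift. It can be improved once $s\ge2$. The two sets of assumptions are not nested, since we bound the source density from below on a cube but do not require it to be smooth.

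Scott (2019) and Kalan et al. (2025) study NP transfer under other models of shift. Maity et al. (2021) obtain minimax rates for misclassification under a linear adjustment with a known link, and their rates do not depend on the size of the adjustment. Horowitz and Mammen (2007) estimate an additive model with unknown link at rate $n^{-s/(2s+1)}$ when the link and the components all have $s\ge2$ derivatives. They raise the case of unequal smoothness, and Proposition 5.1 treats the instance we need. We are not aware of an earlier lower bound for a shifted population in this model.

Lepski et al. (1999) and Cai and Low (2011) showed by moment matching that integrating a nonsmooth function of a signal may gain only logarithmic factors. Here the unshifted integral $Qm$ is estimable at rate $n^{-1/2}$, so the whole difficulty comes from the shift.

Our lower bound uses information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020) and a Fourier argument related to lattice smoothing (Micciancio and Regev, 2007). Our upper bound uses minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021) and testing over a net (Birgé, 1983). It treats the shift as a modified treatment policy (Haneuse and Rotnitzky, 2013) whose map must be estimated.

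## 3 List of Assumptions and Main Results

Fix integers $d\ge2$ and $s\ge1$ and a constant $L\ge1$. Let $\mathcal P(s,L)$ consist of the models (1.2) that satisfy the following.

- **(A1)** Covariates lie in $[0,1]^d$. The source density $p$ is at least $1/L$, and the target density is at most $L$.
- **(A2)** Each $f_j$ has weak derivatives of orders $1,\dots,s$ bounded by $L$, and $f_j'\ge1/L$.
- **(A3)** The link $\varphi:\mathbb R\to[0,1]$ is nondecreasing and $L$-Lipschitz, with slope at least $1/L$ on $\mathcal V=V([0,1]^d)$.
- **(A4)** For $Q$-almost every $x$, the point $V(x)+\Delta$ lies in $\mathcal V$, at distance at least $1/L$ from its endpoints.

Conditions (A1) and (A4) give overlap before and after the shift. Condition (A2) fixes the unit of $\Delta$ up to a constant factor. By (A3) and (A4), $L^{-2}\le\eta\le1-L^{-2}$ holds $Q$-almost everywhere. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,s,L,\alpha)$.

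**Theorem 3.1.** *There is a rule $\hat R$, computed from the two samples, $\pi$ and $(d,s,L,\alpha)$, with the following property. For all large $n$ and every model in $\mathcal P(s,L)$, with probability at least $1-C/n$,*

$$|\mathrm{FPR}(\hat R)-\alpha|+\mathcal E(\hat R)\le C\Big\{\sqrt{\log n/n}+\rho_n(\Delta)\Big\}.$$

**Theorem 3.2.** *Let $L$ exceed a constant depending only on $d$, and let $\Delta_n\in(0,1/4]$ be any sequence. For all large $n$ there is a family $\mathcal P_n\subset\mathcal P(s,L)$ with the following properties.*

1. *All its members have the same source covariate law, the same $Q$ and the same $\pi$. The law $Q$ is the source law conditioned on $[1/4,3/4]^d$.*
2. *$\Delta/\Delta_n\to1$ uniformly over $\mathcal P_n$.*
3. *For a constant $c>0$,*

$$\inf_{\hat R}\sup_{\mathcal P_n}\mathbb P\Big(\mathcal E(\hat R)\ge c\big\{n^{-1/2}+\rho_n(\Delta_n)(\log n)^{-16d-17}\big\}\Big)\ge\frac13 .$$

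Thus the lower bound persists when the density ratio is known and is constant on the target support.

**Corollary 3.1.** *Let $s=1$.*

1. *The hypothesis $\Delta=0$ can be tested consistently against $\sqrt n|\Delta|\to\infty$.*
2. *A rule that makes no baseline correction has error $O_p(\sqrt{\log n/n}+|\Delta|)$. For $|\Delta|\le n^{-1/3}$, this matches Theorem 3.2 up to logarithms.*
3. *The lower bound of Theorem 3.2 also holds with source covariates uniform on $[0,1]^d$ and target covariates uniform on a subcube.*

*Remark (Scope).* The logarithmic factors are not optimized, and $\hat R$ is not claimed to be computationally efficient. The lower bound uses nonlinear scales and a link with an oscillating derivative. It does not determine the rate for exactly linear indices or for uniformly smoother links.

## 4 Preliminaries

### 4.1 Linear Functionals of the Source Risk

Let $\mathcal M$ contain all functions $\varphi(\sum_j f_j(x_j))$ with $L$-Lipschitz $f_j$ and $L$-Lipschitz $\varphi:\mathbb R\to[0,1]$. Its sup-norm entropy at radius $\varepsilon$ is $O(1/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Norms of functions refer to Lebesgue measure.

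**Lemma 4.1.** *Let $\Gamma:\mathcal M\to\mathbb R$ be known. Suppose that $\sup_{g\in\mathcal M}|\Gamma(g)-\int Kg|\le e$ for some possibly unknown $K\in L^2$. For each integer $1\le k\le n$, there is an estimator $\hat\Gamma$ based on $n$ source observations such that, with probability at least $1-\exp(-k)$,*

$$|\hat\Gamma-\Gamma(m)|\lesssim e+\|K\|_2\sqrt{k/n}.$$

*Proof.* On a block of $n'$ observations, choose $\gamma\in\mathbb R^{n'}$ to minimize

$$\Psi(\gamma)=\sup_{g\in\mathcal M}\Big|\frac1{n'}\sum_i\gamma_i g(X_i)-\Gamma(g)\Big|+\frac{|\gamma|_2}{n'} .$$

Given the covariates, $\sum_i\gamma_iY_i/n'$ has mean absolute error at most $\Psi(\gamma)$.

Consider the candidate $\gamma_i=K(X_i)/p(X_i)$, for which $\mathbb E|\gamma|_2^2\le Ln'\|K\|_2^2$. After symmetrization, the process indexed by $g$ is conditionally sub-Gaussian for the metric $|\gamma|_2\|g-g'\|_\infty/n'$. Dudley's entropy integral is finite, so $\mathbb E\min\Psi\le e+C\|K\|_2/\sqrt{n'}$.

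By Markov's inequality, the block estimate errs by more than 100 times this bound with probability at most $0.01$. The median over $k$ blocks of size $\lfloor n/k\rfloor$ therefore fails with probability at most $2^k(0.01)^{k/2}\le\exp(-k)$. □

### 4.2 Stability of Additive Representations

The next lemma is a stability statement for Pexider's functional equation.

**Lemma 4.2.** *Let $d\ge2$ and $A_j\in[1/L,L]$. Suppose that $\|\sum_j a_j(z_j)-\psi(\sum_j z_j)\|_2\le e$ on $\prod_j[0,A_j]$ for some measurable $\psi$. Then the same holds for an affine $\psi$, with $Ce$ in place of $e$.*

*Proof.* Put $y_0=1/(3L)$, and fix $j\ne k$ and $y\in[0,y_0]$. Adding $y$ to $z_j$ and subtracting it from $z_k$ preserves the sum. Hence

$$\big\|\{a_j(z_j+y)-a_j(z_j)\}-\{a_k(z_k)-a_k(z_k-y)\}\big\|_2\lesssim e \tag{4.1}$$

over $z_j\in I_j=[0,A_j-y_0]$ and $z_k\in[y_0,A_k]$. Averaging over $z_k$ shows that the increment $a_j(\cdot+y)-a_j$ is within $O(e)$ of a constant in $L^2(I_j)$.

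Let $\omega$ be a smooth probability density supported in $(0,y_0)$, and put $\tilde a(z)=\int\omega(y)a_j(z+y)\,dy$. Integrating the increment against $\omega$ and against $-\omega'$ shows that $\tilde a-a_j$ and $\tilde a'$ are each within $O(e)$ of a constant. Thus $a_j$ is within $O(e)$ of an affine function on $I_j$.

The increment at $y=y_0$ gives the same conclusion on $I_j+y_0$. These two intervals overlap in length at least $A_j/3$, so one affine function serves on all of $[0,A_j]$. Finally, (4.1) at $y=y_0$ shows that the slopes for different $j$ agree up to $O(e)$. □

### 4.3 Comparison with Erasures

**Lemma 4.3** (Polyanskiy and Wu, 2020, Theorem 3 and Remark 3). *Let the signs $\sigma,A_1,\dots,A_n$ have any joint law. Obtain $B_i$ by multiplying each $A_i$ by an independent random sign of mean $\gamma$. Let $\mathcal S$ be an independent random set that contains each index independently with probability $\gamma^2$. Then the mutual informations satisfy*

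$$I(\sigma;B_1,\dots,B_n)\le I(\sigma;A_{\mathcal S}\mid\mathcal S).$$

## 5 Analysis of the Transported Rule

Absorb constants into $\varphi$ so that $f_j(0)=0$. Write $\delta=n^{-s/(2s+1)}$ and $\zeta=\sqrt{\log n/n}$. Half of the source sample is used to estimate the index, and the other half to choose the cutoff.

### 5.1 Estimated Index

**Proposition 5.1.** *There is an estimator $\hat V=\sum_j\hat f_j(x_j)$, satisfying (A2) and $\hat f_j(0)=0$, with the following property. For large $n$, with probability at least $1-1/n$,*

$$V=\beta_0+\beta_1\hat V+u,\qquad u=\sum_j u_j(x_j),$$

*where $1/(2L^2)\le\beta_1\le2L^2$ and*

$$\|u_j\|_2\lesssim\delta,\qquad\|u_j'\|_2\lesssim\delta^{1-1/s},\qquad\|u\|_\infty=o(1).$$

*Proof.* Let $\mathcal N$ be a sup-norm $\delta$-net of the admissible indices, chosen among them, with $\log|\mathcal N|\lesssim\delta^{-1/s}=n\delta^2$. For $U,W\in\mathcal N$, put $K_{U,W}=U-\mathbb E[U\mid W]$. In this proof, expectations refer to the uniform law on the cube.

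Apply Lemma 4.1 with $k=\lceil2\log|\mathcal N|+\log n\rceil$. With probability at least $1-1/n$, it gives estimates $\hat I_{U,W}$ of all the integrals $\int K_{U,W}m$, with errors $O(\delta\|K_{U,W}\|_2)$. With the convention $0/0=0$, and with $\hat I_{U,W}=0$ when $K_{U,W}=0$, define

$$\hat V\in\arg\min_{W\in\mathcal N}\max_{U\in\mathcal N}\frac{|\hat I_{U,W}|}{\|K_{U,W}\|_2}.$$

Let $U_0\in\mathcal N$ be within $\delta$ of $V$. Extend $\varphi|_{\mathcal V}$ to a function $\tilde\varphi$ on $\mathbb R$ with slopes in $[1/L,L]$. Then $\|m-\tilde\varphi(U_0)\|_\infty\le L\delta$. Every $K_{U,U_0}$ is orthogonal to $\tilde\varphi(U_0)$, so the criterion is $O(\delta)$ at $U_0$, and hence also at $\hat V$. For $K=K_{U_0,\hat V}$, this gives

$$\frac{\|K\|_2^2}{L}\le\mathbb E\operatorname{Cov}\big(U_0,\tilde\varphi(U_0)\mid\hat V\big)=\int K\tilde\varphi(U_0)\lesssim\delta\|K\|_2 .$$

Thus $V$ is within $O(\delta)$ in $L^2$ of a function of $\hat V$.

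Lemma 4.2, applied in the coordinates $z_j=\hat f_j(x_j)$, gives the stated decomposition with $\|u\|_2\lesssim\delta$ and bounded $\beta_1$. The centered components of $u$ are orthogonal, so we may take $\|u_j\|_2\lesssim\delta$. Since $u_j^{(s)}$ is bounded, the Sobolev interpolation inequality gives $\|u_j'\|_2\lesssim\delta^{1-1/s}$. Since $u$ is Lipschitz, $\|u\|_\infty=o(1)$. Comparing the ranges of $V$ and $\hat V$ gives the bounds on $\beta_1$. □

From now on we condition on the first half of the source sample and work on this event.

### 5.2 Transport along the Estimated Index

In the coordinates $z_j=\hat f_j(x_j)$, the cube becomes a box, and $\hat V=\sum_j z_j$ ranges over an interval $[0,\bar A]$. Put $\tau=1/(6L^3)$ and

$$D_t=\{x:\ \tau\le\hat V(x)+t\le\bar A-\tau\}.$$

Let $o$ be the upper corner of the box if $t\ge0$, and the origin if $t<0$. On $D_t$, define the map $T_t$ by

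$$z\longmapsto z+t\,\frac{o-z}{\sum_j(o_j-z_j)} . \tag{5.1}$$

Off $D_t$, let $T_t$ be the identity. On $D_t$, the map stays in the box and adds exactly $t$ to $\hat V$. Define

$$H(t,c)=Q\big[\mathbb 1_{\{\hat V>c\}}\,m\circ T_t\big],\qquad H^\circ(t,c)=Q\big[\mathbb 1_{\{\hat V>c\}}\,\varphi(V+\beta_1t)\big].$$

The value $c=-1$ removes the indicator.

**Proposition 5.2.** *The image of $Q$ under $T_t$ has a density bounded uniformly in $t$. Moreover,*

$$|H(t,c)-H^\circ(t,c)|\lesssim\rho_n(t)+Q(D_t^c), \tag{5.2}$$

$$|H(t,-1)-Qm|\ge L^{-3}|t|\,Q(D_t). \tag{5.3}$$

*Proof.* On $D_t$, the map (5.1) is injective, with Jacobian

$$\Big(1-\frac t{\sum_j(o_j-z_j)}\Big)^{d-1}\ge(\tau/\bar A)^{d-1}.$$

This proves the density bound. The same Jacobian bound holds on $D_t$ when $t$ in (5.1) is replaced by any value between $0$ and $t$, and the resulting path has bounded speed. Bounding the two endpoints separately, or integrating along the path, gives

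$$Q\big[\mathbb 1_{D_t}|u\circ T_t-u|\big]\lesssim\min\{\|u\|_1,\ |t|\,\|\nabla u\|_1\}\lesssim\rho_n(t).$$

On $D_t$ we have $V\circ T_t=V+\beta_1t+u\circ T_t-u$, which yields (5.2).

All coordinates in (5.1) move in the direction of $t$. Hence on $D_t$ the difference $V\circ T_t-V$ has the sign of $t$ and size at least $|t|/L^2$. Condition (A3) now gives (5.3). □

### 5.3 Proof of Theorem 3.1

Let $Q_n$ be the empirical law of the target sample. Let $t$ and $c$ range over the grid $n^{-1}\mathbb Z\cap[-\bar A-1,\bar A+1]$, and put

$$\Gamma_{t,c}(g)=Q_n[\mathbb 1_{\{\hat V>c\}}\,g\circ T_t].$$

Dudley's bound and the bounded differences inequality show that $\Gamma_{t,c}(g)$ is within $O(\zeta)$ of its mean, uniformly over the grid and $g\in\mathcal M$, with probability $1-O(1/n)$. By Proposition 5.2, this mean equals $\int Kg$ for a bounded $K$. Lemma 4.1, with $k=\lceil3\log n\rceil$, then gives estimates satisfying

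$$\max_{t,c}|\hat H(t,c)-H(t,c)|\lesssim\zeta$$

with probability $1-O(1/n)$.

Call $t$ admissible if $Q_n(D_t)=1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, we may also assume that $Q(D_t^c)\lesssim\zeta$ for all admissible $t$. The rule is $\hat R=\mathbb 1_{\{\hat V>\hat c\}}$, where

$$\hat t\in\arg\min_{t\text{ admissible}}|\hat H(t,-1)-\pi|,\qquad \hat c\in\arg\min_c\big|Q_n(\hat V>c)-\hat H(\hat t,c)-\alpha(1-\pi)\big|.$$

If no $t$ is admissible, set $\hat t=0$. Write $r_n=\zeta+\rho_n(\Delta)$.

*The shift.* By (A4) and Proposition 5.1, the grid point nearest to $\Delta/\beta_1$ is admissible for large $n$. Since $H^\circ(\Delta/\beta_1,-1)=\pi$, (5.2) gives $|H(\hat t,-1)-\pi|\lesssim r_n$.

We have $|\pi-Qm|\le L|\Delta|$ and $\rho_n(\Delta)\le|\Delta|$. Hence (5.3) gives $|\hat t|\lesssim|\Delta|+\zeta$, and so $\rho_n(\hat t)\lesssim r_n$. Since $\varphi$ is monotone, a second use of (5.2) yields

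$$Q|\varphi(V+\beta_1\hat t)-\eta|=|H^\circ(\hat t,-1)-\pi|\lesssim r_n .$$

*The false positive rate.* It follows that $\hat H(\hat t,c)$ is within $O(r_n)$ of $Q[\mathbb 1_{\{\hat V>c\}}\eta]$ for every grid point $c$. The FPR of $\mathbb 1_{\{\hat V>c\}}$ is Lipschitz in $c$ and runs from 1 to 0. Therefore $|\mathrm{FPR}(\hat R)-\alpha|\lesssim r_n$.

*The true positive rate.* Write $\hat R=\mathbb 1_{\{V-u>c'\}}$, and put $\eta'=\min\{\varphi(c'+\Delta),1-L^{-2}\}$. The rule $\mathbb 1_{\{V>c'\}}$ maximizes

$$Q[R(\eta-\eta')]=\pi(1-\eta')\mathrm{TPR}(R)-(1-\pi)\eta'\,\mathrm{FPR}(R). \tag{5.4}$$

The rule $\hat R$ falls short of this maximum by at most

$$L\sum_jQ\big[|V-c'|\,\mathbb 1_{\{|V-c'|\le d|u_j|\}}\big]\lesssim\sum_j\|u_j\|_2^2\lesssim\delta^2 .$$

To bound the $j$th term, we integrated first over a coordinate other than $x_j$. Comparing $\hat R$ with the optimal rule in (5.4) gives

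$$\mathrm{TPR}^*-\mathrm{TPR}(\hat R)\lesssim|\mathrm{FPR}(\hat R)-\alpha|+\delta^2\lesssim r_n .\qquad\square$$

## 6 Analysis of the Lower Bound

We add to the link a small oscillation of unknown sign, and we perturb the scales at random. The perturbations preserve the phase of the oscillation on a lattice of index values and randomize it halfway between lattice points. The oscillation is placed at the halfway points, where the source cannot reveal its sign. The baseline shift moves it onto the lattice, where its effect accumulates.

### 6.1 Reduction to a Testing Problem

Write $v=\sum_jx_j$. For some $h\in(0,1]$ chosen below, let the source density be proportional to

$$\prod_j\{1+\tfrac12\cos(2\pi x_j/h)\}.$$

Let $Q$ be this law conditioned on $[1/4,3/4]^d$. Both densities are bounded above and below on their supports by constants depending only on $d$. (In trigonometric and exponential expressions, $\pi$ is the usual constant.)

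Links will be specified on $[-d,2d]$ and held constant outside it. Put

$$\varphi_0(y)=\tfrac12+\tfrac14\sin\frac y{2d},\qquad\kappa(y)=\sin\frac{y-d/2}{d},\qquad\eta_0=\varphi_0(v+\Delta_n).$$

Fix the prevalence at $Q\eta_0$. Let $R_0=\mathbb 1_{\{v>c_0\}}$ have FPR $\alpha$ under $\eta_0$, and put $\eta_*=\varphi_0(c_0+\Delta_n)$. The cutoff $c_0$ stays in a compact subset of $(d/4,3d/4)$.

**Lemma 6.1.** *Suppose that $Q\eta=Q\eta_0$ and $\|\eta-\eta_0\|_\infty\lesssim n^{-1/3}$. With $\mathcal E$ computed under $\eta$, every rule $R$ satisfies*

$$\big|(1-\eta_*)(QR-QR_0)-Q[R_0(\eta-\eta_0)]\big|\lesssim\mathcal E(R)+n^{-2/3}.$$

*Proof.* Let $\Lambda(R)=Q[R(\eta-\eta_*)]$. The expression inside the absolute value equals

$$(1-\pi)\{\mathrm{FPR}(R)-\alpha\}+\Lambda(R)-\Lambda(R_0). \tag{6.1}$$

The density of $v$ is bounded, and it is bounded below near $c_0$. Also $\varphi_0'\gtrsim1$. Hence every threshold rule with cutoff $c_0+O(n^{-1/3})$ comes within $O(n^{-2/3})$ of $\max\Lambda$, and one such rule has FPR exactly $\alpha$ under $\eta$. By the identity in (5.4), the number

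$$\Lambda^*=\pi(1-\eta_*)\mathrm{TPR}^*-(1-\pi)\eta_*\alpha$$

is therefore also within $O(n^{-2/3})$ of $\max\Lambda$. Now

$$\Lambda(R)-\Lambda^*=\pi(1-\eta_*)\{\mathrm{TPR}(R)-\mathrm{TPR}^*\}-(1-\pi)\eta_*\{\mathrm{FPR}(R)-\alpha\}.$$

Each of the two terms on the right is at least $-\mathcal E(R)$, and their sum is at most $O(n^{-2/3})$. Each is thus $O(\mathcal E(R)+n^{-2/3})$ in absolute value, which bounds (6.1). □

Since $Q$ is known, an accurate rule reveals the sign of $Q[R_0(\eta-\eta_0)]$.

### 6.2 Construction of the Prior

In Sections 6.2–6.4 we assume

$$\rho_n(\Delta_n)(\log n)^{-16d-17}>n^{-1/2}. \tag{6.2}$$

*Lengths.* Let $\ell_0=\min\{n^{-1/(2s+1)},\Delta_n^{1/s}\}$. Let $P$ be the largest number of the form $2\Delta_n/(2k+1)$, with $k\ge0$ an integer, that does not exceed $\ell_0$. Put $M=\lfloor\ell_0/P\rfloor$ and $\ell=MP$. Then $\ell\asymp\ell_0$ and $P\asymp\min\{\Delta_n,\ell_0\}$, so

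$$\frac{\Delta_n}P\in\mathbb Z+\frac12,\qquad n\ell^{2s+1}\le1,\qquad n^{-1/2}\lesssim\ell^s\lesssim P,\qquad P\ell^{s-1}\asymp\rho_n(\Delta_n). \tag{6.3}$$

The last relation is immediate for $s=1$. For $s\ge2$, (6.2) forces $\Delta_n>n^{-3/(4s+2)}\ge n^{-s/(2s+1)}$, so that $\ell_0=n^{-1/(2s+1)}$.

With $\lambda=\lceil\log n\rceil$, set

$$N=2\lambda^8,\qquad J=\lambda^6,\qquad h=P\ell^{s-1}\lambda^{-8d-15},\qquad\varepsilon=h/\lambda,\qquad a=\ell^s/\lambda .$$

*Scales.* Let $\psi\ge0$ be smooth, supported in $(-1,1)$ and equal to 1 on $[-1/4,1/4]$, with integer translates summing to 1. Define $f_j(x)=x+u_j(x)$, where

$$u_j(x)=h\sum_k\psi(x/\ell-k)\Big\{\theta_{jk}+\theta'_{jk}\frac{x-k\ell}P\Big\}. \tag{6.4}$$

All the coefficients are independent. Each $\theta_{jk}$ is a sum of $N$ independent uniform variables on $\{-M,\dots,M\}$. Each $\theta'_{jk}$ is a sum of $N$ independent uniform variables on $\{-1,0,1\}$. For every realization and $0\le i\le s$,

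$$\|u_j^{(i)}\|_\infty\lesssim hNM\ell^{-i}\lesssim\ell^{s-i}\lambda^{-8d-7}. \tag{6.5}$$

Write $u=\sum_ju_j$, so that $V=v+u$.

*Link.* For an independent uniform sign $\sigma$, let

$$\varphi_\sigma(y)=\varphi_0(y)+\sigma\varepsilon\,r(y-\Delta_n),\qquad r(y)=\kappa(y)\,G(y/P)\cos(2\pi y/h),\qquad G(y)=\cos^{2J}(\pi y).$$

Since $\varepsilon\|r'\|_\infty=O(1/\lambda)$, this link has slope bounded above and below on $[-d,2d]$. By (6.5), for large $n$,

$$|\varphi_\sigma(V+y)-\varphi_0(v+y)|\le a\qquad\text{for }y\in\{0,\Delta_n\}. \tag{6.6}$$

*Shift.* Choose $\Delta$ to solve $Q\varphi_\sigma(V+\Delta)=Q\eta_0$. The slope bound and (6.6) give a solution with $|\Delta-\Delta_n|\lesssim a=o(\Delta_n)$.

Let $\mathcal P_n$ be the resulting family. For large $n$ and $L$, it satisfies (A1)–(A4), the first two claims of Theorem 3.2, and the hypothesis of Lemma 6.1.

### 6.3 Indistinguishability in the Source

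**Proposition 6.1.** *After averaging over the coefficients in (6.4), the total variation distance between the laws of the source sample under $\sigma=1$ and $\sigma=-1$ tends to zero.*

*Proof. Step 1: passing to erasures.* By (6.6), the labels can be generated in three stages.

1. Given the covariates and all parameters, draw independent signs $A_i$ with means $\{\varphi_\sigma(V_i)-\varphi_0(v_i)\}/a$.
2. Obtain $B_i$ by multiplying $A_i$ by an independent sign of mean $4a$.
3. Draw $Y_i$ with mean $\varphi_0(v_i)+B_i/4$.

Data processing and Lemma 4.3 give

$$I(\sigma;Y\mid X)\le I(\sigma;A_{\mathcal S}\mid X,\mathcal S), \tag{6.7}$$

where $\mathcal S$ retains each observation with probability $16a^2$.

*Step 2: small components.* Join two retained observations if some coordinate of their covariates differs by at most $2\ell$. Given one covariate vector, an independent one is this close with probability at most $C\ell$. Counting labeled trees, the probability that some component has at least $\lambda$ vertices is at most

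$$\binom n\lambda\lambda^{\lambda-2}(16a^2)^\lambda(C\ell)^{\lambda-1}\le\frac{(C'na^2\ell)^\lambda}{C\ell}\longrightarrow0 ,$$

because $na^2\ell\le\lambda^{-2}$. Different components involve disjoint sets of coefficients in (6.4). Their signs are therefore independent given $(\sigma,X,\mathcal S)$.

*Step 3: expansion in one component.* Fix a component $\mathcal C$ with fewer than $\lambda$ vertices. The probability of a sign pattern $(A_i)_{i\in\mathcal C}$ is $2^{-|\mathcal C|}\mathbb E\prod_i(U_i+\sigma W_i)$, where

$$U_i=1+A_i\frac{\varphi_0(V_i)-\varphi_0(v_i)}a,\qquad W_i=A_i\frac\varepsilon a\,r(V_i-\Delta_n).$$

The only terms that depend on $\sigma$ are those of the form

$$\mathbb E\Big[\prod_{i\in O}W_i\prod_{i\in\mathcal C\setminus O}U_i\Big],\qquad|O|\text{ odd}. \tag{6.8}$$

Each $U_i$ and $W_i$ is a trigonometric sum in $V_i$ whose coefficients have total absolute value at most $n$. We claim that (6.8) is at most $n^\lambda\exp(-c\lambda^4)$ in absolute value.

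Write $\|y\|_{\mathbb T}$ for the distance from $y$ to $\mathbb Z$. Suppose first that $\|(v_i-\Delta_n)/P\|_{\mathbb T}>1/(8\lambda)$ for some $i\in O$. By (6.3) and (6.5), $\|(V_i-\Delta_n)/P\|_{\mathbb T}>1/(16\lambda)$ for every realization. The claim then follows from $G(y)\le\exp(-\pi^2J\|y\|_{\mathbb T}^2)$. By (6.3), we may thus assume that

$$\|v_i/P-\tfrac12\|_{\mathbb T}\le1/(8\lambda)\qquad\text{for all }i\in O. \tag{6.9}$$

Collect all the coefficients of (6.4) in a vector $\theta$, and write $V_i=v_i+h\langle Z_i,\theta\rangle$. Up to its coefficient, each Fourier term of (6.8) is $\mathbb E\exp(2\pi\mathrm i\langle\xi,\theta\rangle)$, with

$$\xi=\sum_{i\in\mathcal C}(q_i+h\nu_i)Z_i .$$

Here $q_i=\pm1$ on $O$, $q_i=0$ off $O$, and $|\nu_i|\le2J/P$.

*Step 4: an integer direction that reverses the oscillation.* For each $j$, at most $2\lambda$ values of $k$ satisfy $\psi(X_{ij}/\ell-k)\ne0$ for some $i\in\mathcal C$. Split them into maximal runs of consecutive integers. Define an integer vector $w$, indexed like $\theta$, as follows. On a run starting at $k_0$, put

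$$w_{jk}=(k-k_0)M,\qquad w'_{jk}=1,$$

and let all other entries be zero.

With these coefficients, the sum in (6.4) at $X_{ij}$ equals $(X_{ij}-k_0\ell)/P$. Since $\ell/P$ is an integer,

$$\langle Z_i,w\rangle\equiv v_i/P\pmod 1,\qquad|\langle Z_i,w\rangle|\le2d\lambda M .$$

As $|O|$ is odd, (6.9) places $\sum_iq_i\langle Z_i,w\rangle$ within $1/8$ of $\mathbb Z+\frac12$. The terms involving $\nu_i$ contribute $O(\lambda^2hJM/P)=o(1)$. Hence $\|\langle\xi,w\rangle\|_{\mathbb T}\ge1/4$.

Let $M_l\in\{M,1\}$ be the half-width of the uniform summands of the $l$th entry of $\theta$. We have $\sum_l|w_l|/M_l\le4d\lambda^2$. Since $w$ is integral, $\|\langle\xi,w\rangle\|_{\mathbb T}\le\sum_l|w_l|\,\|\xi_l\|_{\mathbb T}$. Some $l$ therefore satisfies

$$M_l\|\xi_l\|_{\mathbb T}\ge1/(16d\lambda^2).$$

For $E$ uniform on $\{-M_l,\dots,M_l\}$, the elementary bound on the Dirichlet kernel is

$$|\mathbb E\exp(2\pi\mathrm i\,yE)|\le\exp\big(-c\min\{1,M_l\|y\|_{\mathbb T}\}^2\big).$$

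By independence, $|\mathbb E\exp(2\pi\mathrm i\langle\xi,\theta\rangle)|\le\exp(-cN/\lambda^4)$. Since $N=2\lambda^8$, the claim follows.

*Step 5: conclusion.* When all components have fewer than $\lambda$ vertices, the two conditional laws of $A_{\mathcal S}$ are within $n(2n)^\lambda\exp(-c\lambda^4)=o(1)$ in total variation. The information about a uniform sign is at most $\log2$ times this distance. With Step 2, the right side of (6.7) tends to zero, and Pinsker's inequality finishes the proof. □

### 6.4 Separation in the Target

**Proposition 6.2.** *There are a constant $c>0$ and deterministic numbers $\mu_n\gtrsim\lambda^{-8d}$ such that, with prior probability tending to one,*

$$\sigma\,Q[R_0(\eta-\eta_0)]\ge c\,\varepsilon\mu_n .$$

*Proof. Step 1: the surviving phase.* Let $\chi(x)=\mathbb E\exp(2\pi\mathrm i\,u_j(x)/h)$. It is nonnegative, because $N$ is even and the summands are symmetric. Put

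$$g(x)=G(v/P)\prod_j\chi(x_j).$$

The function $g$ is nonnegative, $\ell$-periodic in each coordinate, and $O(N/P)$-Lipschitz. Let $\mu_n$ be $4^{-d}$ times its mean over one period cell.

Suppose $x_j$ lies within $\ell/4$ of $\ell\mathbb Z$ and within $P/(8N)$ of $P\mathbb Z$. By (6.4), $\|u_j(x_j)/h\|_{\mathbb T}\le1/8$ for every realization, so $\chi(x_j)\ge1/2$. Such points fill a fraction $\gtrsim1/N$ of each period. If all coordinates are of this kind, then also $G(v/P)\ge1/2$, since $J/N^2\to0$. Hence $\mu_n\gtrsim N^{-d}\gtrsim\lambda^{-8d}$. By (6.2) and (6.3),

$$\varepsilon\mu_n\gtrsim\rho_n(\Delta_n)\lambda^{-16d-16}\gg n^{-1/2}. \tag{6.10}$$

*Step 2: the mean of the oscillation.* Let $F$ be either $1$ or $R_0$, and let $\bar Q$ be the uniform law on $[1/4,3/4]^d$. We show that

$$Q[F\,r(V)]=\mu_n\{\bar Q[F\kappa(v)]+o_p(1)\}. \tag{6.11}$$

Replacing $\kappa(V)G(V/P)$ by $\kappa(v)G(v/P)$ costs $O(J\|u\|_\infty/P)=O(\lambda^{-8d-1})=o(\mu_n)$. After this replacement, the prior mean is $Q[F\kappa g\cos(2\pi v/h)]$.

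Expand $\cos(2\pi v/h)\prod_j\{1+\frac12\cos(2\pi x_j/h)\}$ into exponentials. The constant term is $4^{-d}$. Every other term has frequency at least $1/h$ in some coordinate. Integration by parts in that coordinate bounds its contribution by $O(hN/P)=o(\mu_n)$.

The normalizing constant of $Q$ tends to $2^d$. Since $g$ is nonnegative and its period $\ell$ tends to zero, summing over period cells shows that the constant term contributes $\mu_n\{\bar Q[F\kappa]+o(1)\}$.

Finally, each of the $O(1/\ell)$ independent coefficients affects the bounded integrand only on a slab of mass $O(\ell)$. By the Efron–Stein inequality, the prior variance is $O(\ell)=o(\mu_n^2)$. This proves (6.11).

*Step 3: the prevalence equation.* The variable $Q[F\varphi_0'(v+\Delta_n)u]$ is centered, with variance $O(\ell^{2s+1})=O(1/n)$. Also $\|u\|_\infty^2\lesssim n^{-2/3}$. A Taylor expansion of $\varphi_0$, together with (6.10) and (6.11), gives

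$$Q\big[F\{\varphi_\sigma(V+\Delta_n)-\eta_0\}\big]=\sigma\varepsilon\mu_n\{\bar Q[F\kappa]+o_p(1)\}. \tag{6.12}$$

By symmetry, $\bar Q\kappa=0$. Taking $F=1$ and using the lower slope bound gives $\Delta-\Delta_n=o_p(\varepsilon\mu_n)$. Since $\varphi_\sigma$ is Lipschitz, (6.12) remains true with $\eta$ in place of $\varphi_\sigma(V+\Delta_n)$.

Now take $F=R_0$. The function $\kappa$ is increasing and odd about $d/2$ on the range of $v$, and $c_0$ stays away from the ends of that range. Hence $\bar Q[R_0\kappa]$ is bounded below by a positive constant. □

### 6.5 Proof of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* Suppose first that (6.2) holds. Given $\hat R$, guess $\sigma$ by the sign of $Q\hat R-QR_0$. By Lemma 6.1, Proposition 6.2 and (6.10), this guess is correct whenever $\mathcal E(\hat R)$ is below the bound in the theorem, except on an event of prior probability $o(1)$.

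The target sample and the prevalence carry no information about $\sigma$. By Proposition 6.1, every guess therefore fails with probability at least $1/2-o(1)$. This proves the claim in this case.

If (6.2) fails, it suffices to prove a bound of order $n^{-1/2}$. Take $h=1$, $f_j(x)=x$ and $\Delta=\Delta_n$, with the two links

$$\varphi_0(y)\pm c_1n^{-1/2}\{\kappa(y-\Delta_n)-Q\kappa(v)\}.$$

They give the same prevalence. The Kullback–Leibler divergence between the two source samples is $O(c_1^2)$, so their total variation distance is at most $1/4$ for small $c_1$. Moreover,

$$Q[R_0(\eta-\eta_0)]=\pm c_1n^{-1/2}\operatorname{Cov}_Q(R_0,\kappa(v)),$$

and this covariance is bounded below by a positive constant. The same guess of the sign fails with probability at least $3/8$, and Lemma 6.1 completes the proof. □

*Proof of Corollary 3.1.* For the first claim, apply Lemma 4.1 with $\Gamma(g)=Q_ng$ and with $k\to\infty$ slowly enough that $\sqrt{k/n}=o(|\Delta|)$ under the alternative. It estimates $Qm$ with error $O_p(\sqrt{k/n})$. If $\Delta=0$ then $Qm=\pi$. In general, (A3) and (A4) give $|\pi-Qm|\ge|\Delta|/L$.

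For the second claim, set $\hat t=0$ in Section 5.3. Then $\hat H(0,c)$ is within $O(\zeta+|\Delta|)$ of $Q[\mathbb 1_{\{\hat V>c\}}\eta]$, and the rest of that proof is unchanged.

For the third claim, transform each coordinate in the construction by its source distribution function. These maps are uniformly bi-Lipschitz, so (A2) with $s=1$ is preserved after enlarging $L$. The source law becomes uniform on the cube, and the target law becomes uniform on a subcube. □

## References

Abbe, E. and E. Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability 30*.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 65*.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*.

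Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics 22*.

Haneuse, S. and A. Rotnitzky (2013). Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine 32*.

Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. *Annals of Statistics 49*.

Horowitz, J. L. and E. Mammen (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics 35*, 2589–2619.

Kalan, M. M., Y. Deng, E. J. Neugut, and S. Kpotufe (2025). Neyman–Pearson classification under both null and alternative distributions shift. arXiv:2511.06641.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*.

Maity, S., D. Dutta, J. Terhorst, Y. Sun, and M. Banerjee (2021). A linear adjustment based approach to posterior drift in transfer learning. arXiv:2111.10841.

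Micciancio, D. and O. Regev (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing 37*.

Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning 2*. Numbering follows arXiv:1806.04195.

Qiu, J., Y.-Q. Zhao, and Y. Zheng. Supplementary materials for "Shift-adjusted Neyman–Pearson classifiers via single index modeling (SACSIM)".

Scott, C. (2019). A generalized Neyman–Pearson criterion for optimal domain adaptation. *Algorithmic Learning Theory*. arXiv:1810.01545.

Tong, X. (2013). A plug-in approach to Neyman–Pearson classification. *Journal of Machine Learning Research 14*, 3011–3040.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.
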